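\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hh}{\mathfrak{h}}

\title{\bf On estimation at a fixed sampling step for the $\mathit{AD}(1,n)$ model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what can be learnt about the affine diffusion $\mathit{AD}(1,n)$ from one trajectory sampled at a fixed step. All drift and diffusion parameters are unknown and no ergodicity is assumed. We first classify the parameters that share a transition kernel: unlike in Gaussian models, the kernel always determines the diffusion matrix, and it determines the drift matrix unless the model has a rotational symmetry. We then prove that any two laws of the infinite sample are equivalent or singular, with an explicit criterion. The sample reveals the whole kernel if the square-root factor is recurrent, only cumulants up to order three if it is critical and transient, and only cumulants up to order two if it is supercritical. A single estimator recovers all this information almost surely, provided that the explosive eigenvalues are geometrically simple. It follows that generic subcritical and critical models can be estimated without high frequency data, whereas on an open set of supercritical models the drift matrix is identifiable but has no consistent estimator.
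\end{abstract}

\section{Introduction}
Affine diffusions, characterized in \cite{DFS}, are standard models for interest rates and stochastic volatility. We consider the class $\mathit{AD}(1,n)$ of Ben Alaya, Dahbi and Fathallah \cite{BDF1,BDF2}. Put $d=n+1$ and $J=\{2,\dots,d\}$. The process $Z=(Y,X)^\T$ takes values in $\mathcal D=[0,\infty)\times\R^n$ and solves
\begin{equation}\label{model}
\begin{cases}
\mathrm dY_t=(a-bY_t)\dd t+\rho_{11}\sqrt{Y_t}\dd B^1_t,\\
\mathrm dX_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,(\rho_{J1}\dd B^1_t+\rho_{JJ}\dd B^J_t).
\end{cases}
\end{equation}
Here $B$ is a standard Brownian motion in $\R^d$, $Z_0\in\mathcal D$ is deterministic, $a>0$, $b\in\R$, $m,\kappa\in\R^n$, $\theta$ is any real $n\times n$ matrix, and $\rho$ is a lower triangular $d\times d$ matrix with positive diagonal. The unknown parameter is $\tau=(a,b,m,\kappa,\theta,\rho)$. In this paper the words subcritical, critical and supercritical refer to the factor $Y$, and mean $b>0$, $b=0$ and $b<0$.

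Bolyog and Pap \cite{BP} studied the conditional least squares estimator (CLSE) of the drift for $n=1$ from a continuous record. For general $n$, the maximum likelihood estimator is treated in \cite{BDF1} and the CLSE in \cite{BDF2}. The latter paper also considers $N$ observations with step $\Delta_N$, in the ergodic case and in two special non-ergodic cases. It assumes $N\Delta_N^2\to0$, and in its supercritical case the step must decay faster than exponentially in the horizon. In practice the step is usually fixed. Results for a fixed step are available for the Cox--Ingersoll--Ross model \cite{OR} and for some two-factor models \cite{BDLP,BPS}, and Singleton \cite{Si} builds estimators for ergodic, identified affine models from the conditional characteristic function.

For $n\ge2$ a fixed step $\Delta$ raises a new difficulty. Conditional least squares estimates $e^{-\Delta\theta}$, which may have infinitely many real logarithms. Accordingly, the map from parameters to regression coefficients is inverted only locally in \cite{BDF2}. This is the aliasing problem of Phillips \cite{Ph}. For Gaussian models, Hansen and Sargent \cite{HS} showed that the conditional variance generically leaves finitely many aliases, but need not remove them all; see also \cite{KR}. Reversibility excludes aliasing \cite{HSc}, but \eqref{model} is not reversible in general.

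A second difficulty is that one trajectory of a transient process need not reveal the transition kernel. Lockhart \cite{Lo} showed that, lattice properties aside, a supercritical Galton--Watson process reveals only the mean and the variance of its offspring law. Wei and Winnicki \cite{WW} and Winnicki \cite{Wi} proved non-existence theorems of this kind for supercritical and for transient critical processes with immigration; see \cite{Lu} for recent work on the critical case. The idea that the growth of a branching process limits the order of the moments that can be learnt comes from these papers.

In this paper we resolve both difficulties for \eqref{model}, at any step $\Delta>0$. Theorem \ref{kernel} lists all parameters with a given transition kernel. Theorem \ref{dichotomy} shows that two laws of $(Z_{k\Delta})_{k\ge0}$ are equivalent if the following quantities agree, and are singular otherwise.
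\begin{center}
\begin{tabular}{l|l}
Regime & What the sample determines\\ \hline
$b>0$, or $b=0$ and $2a\le\rho_{11}^2$ & the transition kernel\\
$b=0$ and $2a>\rho_{11}^2$ & $\Phi,\ \Gamma,\ h,\ K$\\
$b<0$ & $\Phi,\ \Gamma$
\end{tabular}
\end{center}
Here $h+\Phi Z_0$ is the mean of $Z_\Delta$, and $\Gamma$ and $K$ are the coefficients of $Y_0$ in its second and third cumulants. These two theorems hold for all parameters. Theorem \ref{estimator} gives one estimator that recovers these quantities almost surely without knowing the regime. It needs only the usual condition on explosive eigenvalues (Definition \ref{regular}). We thus obtain a necessary and sufficient condition for a continuous function of $\tau$ to have a consistent estimator (Corollary \ref{estimable}).

The outcome differs between the regimes. For $b>0$, a generic parameter is consistently estimated at every step. For $b=0$ the same holds outside a discrete set of steps, because third cumulants already remove the aliasing. For $b<0$ the Gaussian aliasing problem returns exactly, even for parameters that the kernel identifies. We do not study limit laws or efficiency.

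The paper is organized as follows. Section 2 fixes the notation. Section 3 treats identification from the kernel, and Section 4 treats estimation from one trajectory. Section 5 combines the two in each regime. The appendices contain a Hellinger estimate and the limit theorems that we use.

\section{Preliminary}
Let $\mathcal T$ be the set of parameters of \eqref{model}, and fix $\Delta>0$. A prime marks objects attached to a second parameter $\tau'$, and a dot denotes a time derivative. We write $x\cdot z=x^\T z$, also for complex vectors, $e_1$ for the first basis vector, and $c,C$ for positive constants that may change from line to line. Put
\[
\mathbf a=\begin{bmatrix}a\\ m\end{bmatrix},\quad A=\begin{bmatrix}b&0\\ \kappa&\theta\end{bmatrix},\quad
\alpha=\frac{\rho_{11}^2}{2},\quad r=\frac{\rho_{J1}}{\rho_{11}},\quad S=\rho_{JJ}\rho_{JJ}^\T,\quad \tilde\kappa=\kappa+(\theta-b\mathbf I_n)r .
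\]
Then $\mathrm dZ_t=(\mathbf a-AZ_t)\dd t+\sqrt{Y_t}\rho\dd B_t$, and $S$ is positive definite. The observations are $z_k=Z_{k\Delta}$, with natural filtration $(\mathcal F_k)$. We set $y_k=Y_{k\Delta}$ and $w_k=1/(1+y_k)$. The transition kernel of $(z_k)$ is $P_\tau$, and the law of the whole sequence is $\Q_\tau$.

For $x=(u,v)\in\mathbb C\times\mathbb C^n$ consider the Riccati vector field
\[
V(u,v)=\Bigl(\alpha(u+r\cdot v)^2-bu+q(v),\ -\theta^\T v\Bigr),\qquad q(v)=-\kappa\cdot v+\tfrac12v^\T Sv .
\]
Let $F_t(x)=(\psi_t(x),e^{-t\theta^\T}v)$ be its flow and let $\phi=\int_0^\Delta\mathbf a\cdot F_t\dd t$. By \cite[Lemma 2.3, Theorems 3.2 and 3.3]{FM}, the flow is defined for all $t\ge0$ on $\mathcal U=\{\operatorname{Re}u\le0,\ \operatorname{Re}v=0\}$ and preserves this set, the maps $F_\Delta$ and $\phi$ are holomorphic in a neighbourhood of $\mathcal U$, and
\[
\E\, e^{x\cdot Z_\Delta}=\exp\bigl(\phi(x)+F_\Delta(x)\cdot Z_0\bigr)
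\]
for $x\in\mathcal U$ and for $x$ near $0$. With $\Phi=e^{-\Delta A}$ we can write $F_\Delta(x)=\Phi^\T x+\chi(x)e_1$. Hence the innovation $\varepsilon_k=z_k-\Phi z_{k-1}$ has conditional law $\mu_{y_{k-1}}$ given $\mathcal F_{k-1}$, where
\begin{equation}\label{mu}
\int e^{x\cdot\varepsilon}\mu_y(\mathrm d\varepsilon)=e^{\phi(x)+y\chi(x)} .
\end{equation}
We define $h$, $\Gamma_0$, $\Gamma$ and the cubic form $K$ by
\[
\phi(x)=h\cdot x+\tfrac12x^\T\Gamma_0x+O(|x|^3),\qquad \chi(x)=\tfrac12x^\T\Gamma x+\tfrac16K(x)+O(|x|^4).
\]
Variation of constants and It\^o's isometry give
\begin{equation}\label{hGamma}
h=\int_0^\Delta e^{-tA}\mathbf a\dd t,\qquad \Gamma=\int_0^\Delta e^{-b(\Delta-t)}e^{-tA}\rho\rho^\T e^{-tA^\T}\dd t .
\end{equation}
The formula for $\Gamma_0$ has the weight $a\int_0^{\Delta-t}e^{-bs}\dd s$ in place of $e^{-b(\Delta-t)}$. So $\Gamma$ and $\Gamma_0$ are positive definite.

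The variable $Y_\Delta$ has a positive density on $(0,\infty)$, and given $B^1$ the vector $X_\Delta$ is a non-degenerate Gaussian. Therefore every $P_\tau(z,\cdot)$ is equivalent to Lebesgue measure on $\mathcal D$.

\begin{definition}
Put $\mathcal I_2(\tau)=(\Phi,\Gamma)$, $\mathcal I_3(\tau)=(\Phi,\Gamma,h,K)$ and $\mathcal I_\infty(\tau)=P_\tau$. The \emph{order} of $\tau$ is $2$ if $b<0$, it is $3$ if $b=0$ and $a>\alpha$, and it is $\infty$ otherwise. We write $\tau\sim\tau'$ if $\mathcal I_o(\tau)=\mathcal I_o(\tau')$, where $o$ is the order of $\tau$.
\end{definition}
The entries $\Phi_{11}$, $\Gamma_{11}$ and $h_1$ determine $b$, $\alpha$ and $a$ in turn. Related parameters thus have the same order, and $\sim$ is an equivalence relation.

\begin{definition}\label{regular}
Put $\varrho=e^{-(b\wedge0)\Delta/2}$. We call $\tau$ \emph{regular} if every eigenvalue of $\Phi$ of modulus larger than $\varrho$ has a one-dimensional eigenspace.
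\end{definition}
Regularity depends only on $\Phi$. It holds at every step if the eigenvalues of $\theta$ have non-negative real parts. It also holds on the dense open set of parameters for which $\Phi$ has simple eigenvalues. Without a condition of this kind, least squares is already inconsistent for Gaussian autoregressions \cite{PM}.

\section{Identification from the transition kernel}
Put $S(t)=e^{-t\theta}Se^{-t\theta^\T}$ and
\[
\hh=\bigl\{D\in\R^{n\times n}:\ De^{-t\theta}\tilde\kappa=0\ \text{ and }\ DS(t)+S(t)D^\T=0\ \text{ for all }t\in\R\bigr\}.
\]
Let $\mathcal Z=(2\pi\ii/\Delta)(\mathbb Z\setminus\{0\})$. We call $\Delta$ \emph{resonant} for $\tau$ if $\lambda_1+\dots+\lambda_k-\lambda_0\in\mathcal Z$ for some $k\in\{1,2,3\}$ and some eigenvalues $\lambda_0,\dots,\lambda_k$ of $A$, with repetitions allowed. The resonant steps form a finite union of arithmetic progressions. There are none if $\theta$ has real spectrum.

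\begin{theorem}\label{kernel}
For all $\tau,\tau'\in\mathcal T$ and $\Delta>0$, we have $P_\tau=P_{\tau'}$ if and only if
\begin{equation}\label{alias}
(b,\rho,\tilde\kappa,h)=(b',\rho',\tilde\kappa',h'),\qquad \theta'-\theta\in\hh,\qquad e^{-\Delta\theta}=e^{-\Delta\theta'} .
\end{equation}
If $\Delta$ is not resonant for $\tau$, these conditions are also equivalent to $\mathcal I_3(\tau)=\mathcal I_3(\tau')$.
\end{theorem}

We call a polynomial vector field $W$ \emph{invariant} if
\begin{equation}\label{inv}
\partial F_\Delta(x)\,W(x)=W(F_\Delta(x))
\end{equation}
for $x$ near $0$, where $\partial$ denotes the Jacobian matrix. By analytic continuation, \eqref{inv} then holds on $\mathcal U$. The field $V$ is invariant, and if $W$ is invariant then so is the bracket $[V,W]=(\partial W)V-(\partial V)W$. The theorem rests on the following lemma. Its first step is a high frequency expansion of the Riccati equation, of the kind used for Weyl functions in inverse Sturm--Liouville theory.

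\begin{lemma}\label{rigid}
Suppose that $r=0$. Let $W(u,v)=\bigl((l\cdot v)u+p(v),\,-D^\T v\bigr)$ be invariant, where $l\in\R^n$, $D\in\R^{n\times n}$, and $p$ is a real polynomial of degree at most two with $p(0)=0$. Then $l=0$, $p=0$ and $D\in\hh$.
\end{lemma}

\begin{proof}
Write $p(v)=p_1\cdot v+p_2(v)$, where $p_2$ is a quadratic form.

\emph{Step 1: $l=0$ and $p_2=0$.} Fix $\xi\in\R^n\setminus\{0\}$, and put $\xi_t=e^{(\Delta-t)\theta^\T}\xi$ and $\omega_t=(\alpha\,\xi_t^\T S\xi_t/2)^{1/2}$. On $[0,\Delta]$ the function $\omega$ is smooth and bounded below by some $\omega_*>0$. For $\lambda\ge1$ let $x_0=(0,\ii\lambda\xi_0)\in\mathcal U$, and write $F_t(x_0)=(\lambda f_t/\alpha,\ \ii\lambda\xi_t)$. Then $\operatorname{Re}f\le0$ and
\[
\dot f=\lambda(f^2-\omega^2)-bf-\ii\alpha\,\kappa\cdot\xi_t .
\]
Let $g=(f+\omega)/(f-\omega)$. Since $|f-\omega|\ge\max(|f|,\omega_*)$, we have, uniformly in $t$ and $\lambda$,
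\[
\dot g=\frac{2f\dot\omega-2\omega\dot f}{(f-\omega)^2}=-2\lambda\omega g+O(1).
\]
Hence $|g_t|\le e^{-2\lambda\omega_*t}+C/\lambda$, and $f=-\omega+O(1/\lambda)$ on $[\Delta/2,\Delta]$ as $\lambda\to\infty$.

Let $\delta_t$ be the first component of $\partial F_t(x_0)W(x_0)$. The other components are $O(\lambda)$, and so is $\nabla q(\ii\lambda\xi_t)$. The linearized equation therefore reads
\[
\dot\delta=(2\lambda f-b)\delta+O(\lambda^2),\qquad \delta_0=O(\lambda^2).
\]
As $\operatorname{Re}f\le0$, we get $\delta_{\Delta/2}=O(\lambda^2)$. As $\operatorname{Re}f\le-\omega_*/2$ on $[\Delta/2,\Delta]$ for large $\lambda$, we then get $\delta_\Delta=O(\lambda)$. On the other hand, \eqref{inv} gives
\[
\delta_\Delta=\ii\lambda^2(l\cdot\xi)f_\Delta/\alpha+p(\ii\lambda\xi)=-\lambda^2\bigl(\ii(l\cdot\xi)\omega_\Delta/\alpha+p_2(\xi)\bigr)+O(\lambda).
\]
The real and imaginary parts of the coefficient of $\lambda^2$ must vanish, so $p_2(\xi)=l\cdot\xi=0$.

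\emph{Step 2: $p_1=0$.} By Step 1,
\begin{equation}\label{bracket}
[V,W]=\Bigl(-2\alpha(p_1\cdot v)u+(bp_1-\theta p_1)\cdot v+\nabla q(v)\cdot D^\T v,\ \ -(D\theta-\theta D)^\T v\Bigr).
\end{equation}
This field satisfies the hypotheses of the lemma, with $-2\alpha p_1$ in the role of $l$. Step 1 applied to it gives $p_1=0$.

\emph{Step 3: $D\in\hh$.} Let $\mathfrak k$ be the linear space of real matrices $D$ for which $(0,-D^\T v)$ is invariant. We must show that $\mathfrak k\subset\hh$. For $D\in\mathfrak k$, Steps 1 and 2 applied to \eqref{bracket} give $\nabla q(v)\cdot D^\T v\equiv0$, that is,
\begin{equation}\label{kill}
D\kappa=0,\qquad DS+SD^\T=0 .
\end{equation}
Then \eqref{bracket} also shows that $D\theta-\theta D\in\mathfrak k$. Consequently $e^{t\theta}De^{-t\theta}\in\mathfrak k$ for all $t$. Since $\kappa=\tilde\kappa$, the relations \eqref{kill} for these matrices say that $D\in\hh$.
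\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
In both models replace $X$ by $X-rY$, using the vector $r$ of $\tau$. This changes $(r,r')$ into $(0,r'-r)$. It leaves $b,\alpha,S,\theta,\tilde\kappa$ unchanged in each model, and it preserves all the equalities in the statement. So we may assume $r=0$.

Suppose that \eqref{alias} holds. Then $r'=0$, $\kappa'=\kappa$, $S'=S$ and $a'=a$. Since $\theta'-\theta\in\hh$, the functions $k(t)=e^{-t\theta}\kappa$ and $S(t)$ solve $\dot k=-\theta'k$ and $\dot S(t)=-\theta'S(t)-S(t)\theta'^\T$. They are thus the same in both models, and so is $q(e^{-t\theta^\T}v)=-k(t)\cdot v+\frac12v^\T S(t)v$. Hence $\psi_t=\psi_t'$ for all $t$, and $F_\Delta=F'_\Delta$. Moreover $\phi-\phi'$ is linear, so it equals $(h-h')\cdot x=0$. This proves $P_\tau=P_{\tau'}$, which in turn implies $\mathcal I_3(\tau)=\mathcal I_3(\tau')$.

For the converses we first show that $V'$ is invariant. If $P_\tau=P_{\tau'}$, this follows from $F_\Delta=F'_\Delta$. Suppose instead that $\mathcal I_3(\tau)=\mathcal I_3(\tau')$ and that $\Delta$ is not resonant. We argue as in the Poincar\'e--Dulac theory of normal forms. Let $\mathcal J$ be the space of vector fields vanishing at $0$, modulo terms of degree four and higher. The pull-back $W\mapsto(\partial F_\Delta)^{-1}W\circ F_\Delta$ acts on $\mathcal J$ as $e^{\Delta\mathrm{ad}}$, where $\mathrm{ad}=[V,\cdot\,]$. It depends only on the Taylor polynomial of degree three of $F_\Delta$, which is also that of $F'_\Delta$. Therefore
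\[
\Bigl(\int_0^\Delta e^{t\,\mathrm{ad}}\dd t\Bigr)[V,V']=e^{\Delta\mathrm{ad}}V'-V'=0\quad\text{in }\mathcal J .
\]
The operator $\mathrm{ad}$ is block triangular with respect to the degree, and its eigenvalues are the numbers $\lambda_0-\lambda_1-\dots-\lambda_k$ with $1\le k\le3$. None lies in $\mathcal Z$, so the integral is invertible and $[V,V']=0$ in $\mathcal J$. This bracket has degree at most three, so it vanishes identically. Thus $V'$ is invariant.

In both cases $b=b'$, $\alpha=\alpha'$, $h=h'$ and $e^{-\Delta\theta}=e^{-\Delta\theta'}$. Lemma \ref{rigid} applies to
\[
V'-V=\Bigl(2\alpha(r'\cdot v)u+\alpha(r'\cdot v)^2+q'(v)-q(v),\ -(\theta'-\theta)^\T v\Bigr)
\]
and gives $r'=0$, $\kappa'=\kappa$, $S'=S$ and $\theta'-\theta\in\hh$. Finally $\rho'=\rho$, by uniqueness of the Cholesky factor.
\end{proof}

We call $\tau$ \emph{symmetric} if there is a real matrix $D\ne0$ such that
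\begin{equation}\label{sym}
D\theta=\theta D,\qquad D\tilde\kappa=0,\qquad DS+SD^\T=0 .
\end{equation}
This property does not involve $\Delta$. It fails whenever $\tilde\kappa,\theta\tilde\kappa,\dots,\theta^{n-1}\tilde\kappa$ span $\R^n$, hence on a dense open subset of $\mathcal T$.

\begin{corollary}\label{ident}
\emph{(i)} If $\tau$ is not symmetric, then $P_\tau$ determines $(a,b,\kappa,\theta,\rho)$ at every step. It also determines $m$ if $\theta$ has no eigenvalue in $\mathcal Z$.

\emph{(ii)} If $\tau$ is symmetric and $\theta$ has no eigenvalue in $\ii\R$, then at every step there are parameters $\tau'$ with $P_{\tau'}=P_\tau$ and with infinitely many different matrices $\theta'$.
\end{corollary}

\begin{proof}
(i) We show that $\hh\ne\{0\}$ implies symmetry. The space $\hh$ is a Lie algebra. It is stable under conjugation by $e^{t\theta}$, hence under $[\theta,\cdot\,]$. For $D\in\hh$ the matrix $S^{-1/2}DS^{1/2}$ is skew-symmetric, so the form $\operatorname{tr}(D_1D_2)$ is negative definite on $\hh$. We can therefore write $\theta=\theta_0+D_0$, where $D_0\in\hh$ and $\operatorname{tr}(\theta_0D)=0$ for all $D\in\hh$. For $D_1,D_2\in\hh$ we have $[\theta_0,D_1]\in\hh$ and $\operatorname{tr}([\theta_0,D_1]D_2)=\operatorname{tr}(\theta_0[D_1,D_2])=0$. So $\theta_0$ commutes with $\hh$. If $D_0\neq0$, it satisfies \eqref{sym}. If $D_0=0$, every element of $\hh$ does.

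For non-symmetric $\tau$, \eqref{alias} thus forces $\theta'=\theta$, and then $\kappa'=\kappa$. The equality $h=h'$ gives $a=a'$, and it gives $m=m'$ when $\int_0^\Delta e^{-tA}\dd t$ is invertible.

(ii) The closure of $\{e^{sD}:s\in\R\}$ is a torus, and every element of its Lie algebra satisfies \eqref{sym}. One of them, say $D_1\ne0$, has $e^{\Delta D_1}=\mathbf I_n$. For $j\in\mathbb Z$ take $\theta'=\theta+jD_1$ and keep $b,\rho,\tilde\kappa$. Then $e^{-\Delta\theta'}=e^{-\Delta\theta}$, so $\theta'$ has no eigenvalue in $\ii\R$. We can therefore solve $h'=h$ for $\mathbf a'$, and we find $a'=a$. Now \eqref{alias} holds.
\end{proof}

\section{Estimation based on fixed step observations}
\subsection{Stochastic analysis of the sampled process}
The normalized innovations $\eta_k=\sqrt{w_{k-1}}(\varepsilon_k-h)$ are martingale differences. By \eqref{mu} the cumulants of $\mu_y$ are affine in $y$, and its covariance is $\Gamma_0+y\Gamma$. Hence, for every $j\ge1$,
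\begin{equation}\label{eta}
\E(\eta_k\eta_k^\T\mid\mathcal F_{k-1})\ge c\,\mathbf I_d,\qquad \E(|\eta_k|^j\mid\mathcal F_{k-1})\le C_j,\qquad w_{k-1}/w_k\le C(1+|\eta_k|).
\end{equation}
The last bound follows from $y_k=h_1+e^{-b\Delta}y_{k-1}+\eta_k^1/\sqrt{w_{k-1}}$. By the Borel--Cantelli lemma, $\eta_k=O(k^\delta)$ almost surely for every $\delta>0$.

\begin{lemma}\label{paths}
The following statements hold almost surely.
\begin{enumerate}
\item[(i)] If $b\ge0$, then $y_k=O(k^3)$.
\item[(ii)] If $\tau$ has order $\infty$, then $(y_k)$ visits each of $[0,1]$ and $[2,3]$ infinitely often.
\item[(iii)] If $\tau$ has order $3$, then $y_k\to\infty$, $\sum w_k=\infty$ and $\sum w_k/\log^2(2+y_k)<\infty$.
\item[(iv)] If $\tau$ has order $2$, then $e^{bk\Delta}y_k$ has a finite positive limit.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from $\E y_k\le Ck$ and the Borel--Cantelli lemma. Next, $e^{bt}Y_t$ is a squared Bessel process of dimension $2a/\alpha$ run with the clock $\frac\alpha2\int_0^te^{bs}\dd s$; see \cite[Chapter XI]{RY} for these processes. If $b<0$ the clock has a finite deterministic limit, which gives (iv).

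In case (ii) the diffusion $Y$ is recurrent, so it returns to the midpoint of each interval at arbitrarily large times. After each return it stays in the interval for a time $\Delta$ with a fixed positive probability. The strong Markov property gives (ii).

In case (iii) the dimension exceeds two, so $Y_t\to\infty$. For $s>-1/(\alpha t)$ we have
\[
\E e^{-sY_t}=(1+\alpha ts)^{-a/\alpha}\exp\bigl(-sY_0/(1+\alpha ts)\bigr).
\]
Thus $\E e^{Y_t/(2\alpha t)}$ is bounded for $t\ge\Delta$. It follows that $y_k=O(k\log k)$ and $\sum w_k=\infty$. The formula also shows that $Y_t$ stochastically dominates $\alpha tG$, where $G$ is a gamma variable of shape $a/\alpha>1$. Choose $\gamma\in(\alpha/a,1)$. For large $t$,
\[
\E\frac1{(1+Y_t)\log^2(2+Y_t)}\le C\,\mathbb P(G\le t^{-\gamma})+\frac{C\,\E G^{-1}}{t\log^2t}\le Ct^{-\gamma a/\alpha}+\frac C{t\log^2t},
\]
and this is summable over $t=k\Delta$.
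\end{proof}

\subsection{The weighted CLSE}
We use the weights of \cite{WW}. Let $(\hat h_N,\hat\Phi_N)$ minimize $\sum_{k=0}^{N-1}w_k|z_{k+1}-h-\Phi z_k|^2$ over all vectors $h$ and all matrices $\Phi$. Put $R_k=\sqrt{w_k}\,(1,z_k)\in\R^{d+1}$ and $G_N=\sum_{k<N}R_kR_k^\T$. Since the kernel has a density, $G_N$ is almost surely invertible for $N\ge d+1$, and
\begin{equation}\label{err}
[\hat h_N-h,\ \hat\Phi_N-\Phi]=\Bigl(\sum_{k<N}\eta_{k+1}R_k^\T\Bigr)G_N^{-1}.
\end{equation}

\begin{proposition}\label{clse}
If $\tau$ is regular, then $\hat\Phi_N-\Phi=O(N^{-1/2+\delta})$ almost surely, for every $\delta>0$.
\end{proposition}

\begin{proof}
As in \cite{LW2}, we separate the explosive directions from the others. In this proof constants may be random, but they do not depend on $k$, $N$ or the vector $\beta$ below. We call a sequence \emph{tempered} if it is $O(k^C)$ almost surely.

\emph{Step 1: the explosive part.} Put $\Psi=\Phi/\varrho$, and let $\Pi$ be the spectral projection of $\Psi$ for the eigenvalues of modulus larger than one. Negative powers of $\Psi$ and $\Phi$ are taken on the range of $\Pi$. By Lemma \ref{paths}, the sequence $\varrho^k\sqrt{w_k}$ and its reciprocal are tempered, and hence so is $\varrho^{-k}\varepsilon_k$. Consider the recursion
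\[
\varrho^{-k}z_k=\Psi\,\varrho^{-(k-1)}z_{k-1}+\varrho^{-k}\varepsilon_k .
\]
It shows that $\varrho^{-k}(\mathbf I_d-\Pi)z_k$ is tempered, that
\[
\zeta_k:=\Phi^{-k}\Pi z_k\longrightarrow\zeta:=\Pi z_0+\sum_{j\ge1}\Phi^{-j}\Pi\varepsilon_j,
\]
and that $\Psi^k(\zeta-\zeta_k)=\sum_{j>k}\Psi^{k-j}\Pi\varrho^{-j}\varepsilon_j$ is tempered. We write $R_k=R_k^-+R_k^+$, where
\[
R_k^-=\sqrt{w_k}\,\bigl(1,(\mathbf I_d-\Pi)z_k\bigr),\qquad R_k^+=\varrho^k\sqrt{w_k}\,(0,\Psi^k\zeta_k).
\]
The sequence $R_k^-$ is adapted and tempered.

We claim that $\zeta,\Psi\zeta,\dots,\Psi^{d-1}\zeta$ span the range of $\Pi$ almost surely. If they do not, then $l\cdot\zeta=0$ for some complex left eigenvector $l=(l_1,l_J)$ of $\Phi$ whose eigenvalue has modulus larger than $\varrho$. By regularity there are finitely many such $l$ up to scalars, so we may treat them one at a time. If $l_J=0$, the eigenvalue is $e^{-b\Delta}$. Then $b<0$, and $l\cdot\zeta=l_1\lim e^{bk\Delta}y_k\ne0$. If $l_J\ne0$, condition on $B^1$ and on the increments of $B^J$ after time $\Delta$. This fixes $\varepsilon_1^1$ and all $\varepsilon_j$ with $j\ge2$, while $\varepsilon_1^J$ remains a non-degenerate Gaussian vector. So $l\cdot\zeta\ne0$ almost surely.

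\emph{Step 2: the noise.} For $\beta=(\beta_0,\beta_1)\in\R\times\R^d$ put $\|\beta\|_N^2=\beta^\T G_N\beta$, and let
\[
\Xi_N=\sup_{\|\beta\|_N\le1}\Bigl|\sum_{k<N}(\beta\cdot R_k)\eta_{k+1}\Bigr| .
\]
We show that $\Xi_N=O(N^\delta)$ for every $\delta\in(0,1)$. Let $\|\beta\|_N\le1$. Then $|\beta|\le C$, because $G_N\ge G_{d+1}$, and $|\beta\cdot R_k|\le1$ for $k<N$. Step 1 gives $|\beta_1\cdot\Psi^k\zeta|\le CN^C$ for $k<N$. Taking $k=N-d,\dots,N-1$ and using the claim, we get $|\beta_1^\T\Psi^{N-d}\Pi|\le CN^C$. Since $\Psi^{-j}\Pi$ decays exponentially and $\zeta_k$ is bounded,
\[
|\beta\cdot R_k^+|\le CN^Ce^{-c(N-k)},\qquad k\le N-d .
\]
Put $N_1=N-\lceil N^\delta\rceil$. Then $\sum_{k<N_1}|\beta\cdot R_k^+|(1+|\eta_{k+1}|)\to0$ uniformly in $\beta$. In particular $|\beta|^2+\sum_{k<N_1}(\beta\cdot R_k^-)^2\le C$. Theorem \ref{laiwei}, applied to the regressors $R^-_k$, now gives
\[
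\Bigl|\sum_{k<N_1}(\beta\cdot R_k)\eta_{k+1}\Bigr|\le C\sqrt{\log N}.
\]
By the Cauchy--Schwarz inequality, the remaining terms contribute at most $(\sum_{N_1\le k<N}|\eta_{k+1}|^2)^{1/2}=O(N^\delta)$.

\emph{Step 3: the design.} For any $\beta$ we have $\sqrt{w_k}(\beta_0+\beta_1\cdot z_{k+1})=\bar\beta\cdot R_k+\beta_1\cdot\eta_{k+1}$, where $\bar\beta=(\beta_0+\beta_1\cdot h,\Phi^\T\beta_1)$. Therefore
\begin{align*}
\sum_{k<N}w_k(\beta_0+\beta_1\cdot z_{k+1})^2&\ge\|\bar\beta\|_N^2-2\|\bar\beta\|_N|\beta_1|\Xi_N+\sum_{k<N}(\beta_1\cdot\eta_{k+1})^2\\
&\ge\sum_{k<N}(\beta_1\cdot\eta_{k+1})^2-\Xi_N^2|\beta_1|^2 .
\end{align*}
By \eqref{eta} and Lemma \ref{slln}, $\sum_{k<N}\eta_{k+1}\eta_{k+1}^\T\ge cN\mathbf I_d$ for large $N$. Also $w_k/w_{k+1}\le CN^\delta$ for $k<N$. Together with Step 2 this yields $\|\beta\|_{N+1}^2\ge cN^{1-\delta}|\beta_1|^2$ for large $N$ and all $\beta$.

Each row $\beta$ of \eqref{err} satisfies $\|\beta\|_N^2\le\|\beta\|_N\Xi_N$. Hence $|\beta_1|=O(N^{-1/2+3\delta/2})$, and $\delta$ is arbitrary.
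\end{proof}

\subsection{Consistency of a global estimator}
We complete the CLSE with five estimating functions $f_j(y,\varepsilon)$, each with a weight $t_j(y)$. Writing $w=1/(1+y)$, $I_4=[0,1]$ and $I_5=[2,3]$, we set
\begin{gather*}
f_1=w\,\varepsilon,\quad t_1=w;\qquad f_2=w\,\varepsilon^{\otimes2},\quad t_2=1;\qquad f_3=w^2\varepsilon^{\otimes3},\quad t_3=w;\\
f_j=\mathbf 1_{I_j}(y)\,\bigl(e^{\ii\xi\cdot\varepsilon}\bigr)_{|\xi|\le1},\quad t_j=\mathbf 1_{I_j}(y)\qquad(j=4,5).
\end{gather*}
The last two take values in $L^2$ of the unit ball of $\R^d$. By \eqref{eta}, $\int\|f_j(y,\varepsilon)\|^2\mu_y(\mathrm d\varepsilon)\le Ct_j(y)$. For $\tau'\in\mathcal T$ put $\bar f_j^{\tau'}(y)=\int f_j(y,\varepsilon)\mu'_y(\mathrm d\varepsilon)$ and $T_L^j=1+\sum_{k=1}^Lt_j(y_{k-1})$, and define
\[
\Lambda_L(\tau')=\sum_{j=1}^5(T_L^j)^{-3/4}\Bigl\|\sum_{k=1}^L\bigl(f_j(y_{k-1},z_k-\Phi'z_{k-1})-\bar f_j^{\tau'}(y_{k-1})\bigr)\Bigr\| .
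\]
We also put $s_L=\sum_{k=1}^L(1+|z_{k-1}|+|z_k|)^3$.

\begin{lemma}\label{contrast}
Under $\Q_\tau$ the following statements hold almost surely.
\begin{enumerate}
\item[(i)] $\sup_L\Lambda_L(\tau)<\infty$.
\item[(ii)] Let $\tau_N\to\tau'$ in $\mathcal T$ and $L_N\to\infty$ be any sequences such that $s_{L_N}\|\Phi(\tau_N)-\Phi\|\to0$ and $\Lambda_{L_N}(\tau_N)$ is bounded. Then $\tau'\sim\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from Lemma \ref{slln}. Fix a path on which (i) and Lemma \ref{paths} hold, and take sequences as in (ii). Clearly $\Phi'=\Phi$. If we replace $z_k-\Phi(\tau_N)z_{k-1}$ by $\varepsilon_k$, each sum in $\Lambda_{L_N}(\tau_N)$ changes by at most $Cs_{L_N}\|\Phi(\tau_N)-\Phi\|$. Subtracting the sums in $\Lambda_{L_N}(\tau)$, we obtain
\begin{equation}\label{match}
\frac1{T^j_{L_N}}\sum_{k=1}^{L_N}\bigl(\bar f_j^{\tau_N}-\bar f_j^{\tau}\bigr)(y_{k-1})\longrightarrow0\qquad\text{for every $j$ such that }T^j_L\to\infty .
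\end{equation}

Suppose that $\tau$ has order $2$ or $3$, so that $w_k\to0$. By \eqref{mu}, locally uniformly in the parameter,
\[
\bar f_1^\tau=wh,\qquad \bar f_2^\tau=\Gamma+O(w),\qquad \bar f_3^\tau\cdot x^{\otimes3}=w\bigl(K(x)+3(h\cdot x)\,x^\T\Gamma x\bigr)+O(w^2|x|^3).
\]
So \eqref{match} with $j=2$ gives $\Gamma'=\Gamma$. In order $3$ we have $\sum w_k=\infty$, and the cases $j=1$ and $j=3$ give $h'=h$ and then $K'=K$.

Suppose that $\tau$ has order $\infty$, and let $j\in\{4,5\}$. Then $T^j_L\to\infty$. Along a subsequence, the empirical distribution of those $y_{k-1}$, $k\le L_N$, that lie in $I_j$ converges weakly to a probability $\pi_j$ on $I_j$. Put $\mathcal E_j(s)=\int e^{sy}\pi_j(\mathrm dy)$. By \eqref{mu} and \eqref{match},
\[
e^{\phi(\ii\xi)}\mathcal E_j(\chi(\ii\xi))=e^{\phi'(\ii\xi)}\mathcal E_j(\chi'(\ii\xi)),\qquad|\xi|\le1,\quad j=4,5 .
\]
The derivative of $\mathcal E_5/\mathcal E_4$ at $0$ is the difference of the means of $\pi_5$ and $\pi_4$, which is at least one. So this ratio is injective near $0$. Hence $\chi(\ii\xi)=\chi'(\ii\xi)$ and $\phi(\ii\xi)=\phi'(\ii\xi)$ for small $\xi$, and by analyticity for all $\xi\in\R^d$. Thus $P_\tau=P_{\tau'}$.
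\end{proof}

Let the statistical model be a non-empty closed subset $\mathcal T_0$ of $\mathcal T$. It may be $\mathcal T$ itself, or for example the submodel in which $\rho$ is known. Put $L_N=\max\{L\le N:s_L\le N^{1/4}\}$, so that $L_N\to\infty$. We define $\hat\tau_N$ as a measurable minimizer over $\tau'\in\mathcal T_0$ of
\begin{equation}\label{U}
U_N(\tau')=N^{1/3}\|\Phi'-\hat\Phi_N\|+\Lambda_{L_N}(\tau')+|\tau'|+\frac1{a'}+\frac1{\det\rho'} .
\end{equation}
A minimizer exists because $U_N$ is continuous and the sum of its last three terms has compact sublevel sets in $\mathcal T$. The higher moments are computed on the first $L_N$ observations only, where the error made on $\Phi$ is negligible.

\begin{theorem}\label{estimator}
Let $\tau\in\mathcal T_0$ be regular. Then, $\Q_\tau$-almost surely, the sequence $(\hat\tau_N)$ is relatively compact in $\mathcal T_0$ and each of its limit points $\tau'$ satisfies $\tau'\sim\tau$.
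\end{theorem}

\begin{proof}
By Proposition \ref{clse} and Lemma \ref{contrast}(i), $U_N(\tau)$ is almost surely bounded. So is $U_N(\hat\tau_N)\le U_N(\tau)$. Hence $(\hat\tau_N)$ stays in a compact set, $\Lambda_{L_N}(\hat\tau_N)$ is bounded, and $s_{L_N}\|\Phi(\hat\tau_N)-\Phi\|=O(N^{1/4-1/3})$. Apply Lemma \ref{contrast}(ii) to any convergent subsequence.
\end{proof}

\subsection{Equivalence and singularity}
The next theorem shows that no estimator can separate more parameters than $\hat\tau_N$ does. It does not require regularity.

\begin{theorem}\label{dichotomy}
Let $\tau,\tau'\in\mathcal T$ and $\Delta>0$. The laws $\Q_\tau$ and $\Q_{\tau'}$ are equivalent if $\tau\sim\tau'$, and they are mutually singular otherwise.
\end{theorem}

\begin{proof}
Suppose that $\tau\sim\tau'$. In order $\infty$ the laws are equal. In orders $2$ and $3$ we have $\Phi=\Phi'$, so the squared Hellinger distance between $P_\tau(z_k,\cdot)$ and $P_{\tau'}(z_k,\cdot)$ is $H(\mu_{y_k},\mu'_{y_k})$. By Proposition \ref{hellinger}, this is $O(y_k^{-1/2})$ in order $2$ and $O(1/(y_k\log^2y_k))$ in order $3$. By Lemma \ref{paths} it is almost surely summable under both laws. Theorem \ref{kls} gives the equivalence.

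Suppose that $\tau\not\sim\tau'$ and $\Phi=\Phi'$. By Lemma \ref{contrast}(i), the event $\{\sup_L\Lambda_L(\tau')<\infty\}$ has probability one under $\Q_{\tau'}$. By Lemma \ref{contrast}(ii) with $\tau_N=\tau'$, it has probability zero under $\Q_\tau$.

Suppose finally that $\Phi\ne\Phi'$. Put $\delta_k=h'-h+(\Phi'-\Phi)z_k$ and $\mathcal K=\{k:\sqrt{w_k}\,|\delta_k|\ge c_0\}$. We claim that, for small $c_0>0$, the set $\mathcal K$ is almost surely infinite under both laws. Let $l$ be a non-zero row of $\Phi'-\Phi$. Under $\Q_\tau$, the corresponding component of $\sqrt{w_{k-1}}\,\delta_k$ is $s+l\cdot\eta_k$, where $s$ is $\mathcal F_{k-1}$-measurable. By \eqref{eta} its conditional second moment is at least $s^2+c$, and its conditional fourth moment is at most $C(s^2+c)^2$. By the Paley--Zygmund inequality, its square exceeds $c/2$ with conditional probability at least some $c_1>0$. By \eqref{eta} again, $w_{k-1}/w_k\le C_1$ with conditional probability at least $1-c_1/2$, for a suitable $C_1$. So $\Q_\tau(k\in\mathcal K\mid\mathcal F_{k-1})\ge c_1/2$ for small $c_0$. The same holds under $\Q_{\tau'}$, and the conditional Borel--Cantelli lemma proves the claim.

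Now average the variables
\[
\delta_k\cdot(z_{k+1}-h-\Phi z_k)/|\delta_k|^2
\]
over $k\in\mathcal K$, $k<N$. Given $\mathcal F_k$, they have mean $0$ under $\Q_\tau$, mean $1$ under $\Q_{\tau'}$, and variance at most $C/c_0^2$ under both. By Lemma \ref{slln} the average tends almost surely to $0$ under $\Q_\tau$ and to $1$ under $\Q_{\tau'}$.
\end{proof}

\begin{corollary}\label{estimable}
For a continuous function $g:\mathcal T_0\to\R$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Some estimator of $g(\tau)$ is weakly consistent at every regular $\tau\in\mathcal T_0$.
\item[(ii)] $g(\tau)=g(\tau')$ for all regular $\tau\sim\tau'$ in $\mathcal T_0$.
\item[(iii)] $g(\hat\tau_N)$ is strongly consistent at every regular $\tau\in\mathcal T_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Limits in probability are the same under equivalent laws, so (i) implies (ii) by Theorem \ref{dichotomy}. Theorem \ref{estimator} shows that (ii) implies (iii), and (iii) contains (i).
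\end{proof}

\section{Consequences in the three regimes}
We now take $\mathcal T_0=\mathcal T$, so that nothing is known about $\tau$ in advance.

\subsection{Subcritical case}
\begin{theorem}\label{sub}
Let $b>0$. For every $\tau'$, the laws $\Q_\tau$ and $\Q_{\tau'}$ are equal if \eqref{alias} holds and are singular otherwise. If $\tau$ is regular and not symmetric, and $\theta$ has no eigenvalue in $\mathcal Z$, then $\hat\tau_N\to\tau$ almost surely.
\end{theorem}

\begin{proof}
Here $\tau\sim\tau'$ means $P_\tau=P_{\tau'}$. Combine Theorems \ref{kernel} and \ref{dichotomy} for the first assertion, and Corollary \ref{ident}(i) and Theorem \ref{estimator} for the second.
\end{proof}

Suppose in particular that the eigenvalues of $\theta$ have positive real parts, as in the ergodic case of \cite{BDF2}. Then the size of the step plays no role. Either $\tau$ is not symmetric and $\hat\tau_N$ is strongly consistent at every step, or $\tau$ is symmetric and $\theta$ has infinitely many aliases at every step.

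\subsection{Critical case}
\begin{theorem}
Let $b=0$. The conclusions of Theorem \ref{sub} hold if $2a\le\rho_{11}^2$, and they hold for every $a$ if $\Delta$ is not resonant for $\tau$. For $n=2$, $2a>\rho_{11}^2$ and any $\Delta$, there are critical parameters with different kernels and equivalent laws.
\end{theorem}

\begin{proof}
Under either hypothesis $\tau\sim\tau'$ is equivalent to $P_\tau=P_{\tau'}$, by definition or by the last assertion of Theorem \ref{kernel}. So the proof of Theorem \ref{sub} applies.

For the last statement, take the same $a>\alpha$ in both models, with $b=0$ and $m=\kappa=r=0$. Expanding the equation $\dot\psi=\alpha\psi^2+\frac12v^\T S(t)v$ gives
\[
\chi(u,v)=\alpha\Delta u^2+\tfrac12v^\T S_1v+\alpha^2\Delta^2u^3+\alpha u\,v^\T S_2v+O(|x|^4),
\]
where $S_1=\int_0^\Delta S(t)\dd t$ and $S_2=\int_0^\Delta\int_0^tS(s)\dd s\dd t$. Let $\lambda,\epsilon>0$ and $\omega^2=\epsilon^2+(2\pi/\Delta)^2$, and put
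\[
\theta=\begin{bmatrix}\lambda+\epsilon&-\omega\\ \omega&\lambda-\epsilon\end{bmatrix},\quad\theta'=\theta^\T,\quad M=\theta+\theta^\T,\quad S=\theta M+M\theta^\T,\quad S'=\theta^\T M+M\theta .
\]
Both $S$ and $S'$ tend to $4\lambda^2\mathbf I_2$ as $\epsilon\to0$, so they are positive definite for small $\epsilon$. Since $(\theta-\lambda\mathbf I_2)^2=-(2\pi/\Delta)^2\mathbf I_2$, we have $e^{-\Delta\theta}=e^{-\Delta\theta'}=e^{-\lambda\Delta}\mathbf I_2$. The function $S(t)$ is the second derivative of $e^{-t\theta}e^{-t\theta^\T}$, and likewise in the second model. So in both models
\[
S_1=(1-e^{-2\lambda\Delta})M,\qquad S_2=\Delta M-(1-e^{-2\lambda\Delta})\mathbf I_2,\qquad h=a\Delta e_1 .
\]
Hence $\mathcal I_3(\tau)=\mathcal I_3(\tau')$ and the laws are equivalent. But $S_{12}=4\omega\epsilon=-S'_{12}$, so the kernels differ by Theorem \ref{kernel}.
\end{proof}

If $a$ is lowered to $\rho_{11}^2/2$ in this example, the two laws become singular. So the threshold between the orders $3$ and $\infty$ has an effect within the model \eqref{model}.

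\subsection{Supercritical case}
To a supercritical parameter we attach the Gaussian Ornstein--Uhlenbeck process
\begin{equation}\label{ou}
\mathrm d\bar Z_t=-\bigl(A-\tfrac b2\mathbf I_d\bigr)\bar Z_t\dd t+\rho\dd B_t .
\end{equation}

\begin{theorem}\label{super}
\emph{(i)} Let $b<0$. The laws $\Q_\tau$ and $\Q_{\tau'}$ are equivalent if and only if the processes \eqref{ou} attached to $\tau$ and $\tau'$ have the same transition kernel at time $\Delta$.

\emph{(ii)} Let $n\ge2$, $\Delta>0$ and $k\ge1$. There is a non-empty open set of regular supercritical parameters $\tau$ with the following two properties. First, at every step, no other parameter has the kernel $P_\tau$. Second, at step $\Delta$ there are $\tau_1,\dots,\tau_k\in\mathcal T$ whose laws are equivalent to $\Q_\tau$ and whose matrices $\theta_1,\dots,\theta_k$ differ from $\theta$ and from each other. No estimator of $\theta$ is weakly consistent at two of these $k+1$ parameters.
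\end{theorem}

\begin{proof}
(i) By \eqref{hGamma}, the kernel of \eqref{ou} is $\mathcal N(e^{b\Delta/2}\Phi z,\,e^{b\Delta}\Gamma)$. The first diagonal entry of $e^{b\Delta/2}\Phi$ determines $b$. So two such kernels agree if and only if $\mathcal I_2(\tau)=\mathcal I_2(\tau')$, and Theorem \ref{dichotomy} applies.

(ii) We construct Gaussian aliases as in \cite{Ph,HS}. Let $\Omega$ be the skew-symmetric generator of the rotations of the first two coordinates of $\R^n$. Let $\tau_*$ be a parameter with $b<0$, $\kappa=0$, $\rho=\mathbf I_d$ and $\theta=\lambda\mathbf I_n+\omega\Omega$, where $\lambda\ne0$ and $\omega\Delta\notin\pi\mathbb Z$. For $\tau$ near $\tau_*$, the matrix $A$ has a simple eigenvalue near $\lambda+\ii\omega$. Its spectral projection $\Pi_+$ is continuous in $\tau$. It has zero first row, because $e_1$ is a left eigenvector of $A$ for the real eigenvalue $b$. The real matrices
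\[
A_j=A+\frac{2\pi\ii j}{\Delta}\bigl(\Pi_+-\overline{\Pi_+}\bigr),\qquad j=0,\dots,k,
\]
therefore have first row $(b,0)$ and satisfy $e^{-\Delta A_j}=\Phi$. Their spectra differ, so their lower right blocks $\theta_j$ are distinct.

Consider the following linear map on symmetric matrices:
\[
\Sigma\longmapsto\int_0^\Delta e^{-b(\Delta-t)}e^{-tA_j}\Sigma\, e^{-tA_j^\T}\dd t .
\]
It is invertible unless $\lambda_1+\lambda_2-b\in\mathcal Z$ for some eigenvalues $\lambda_1,\lambda_2$ of $A_j$. At $\tau_*$ this is excluded by $\omega\Delta\notin\pi\mathbb Z$. So near $\tau_*$ the matrix $\Gamma$ has a unique preimage $\Sigma_j$, which is continuous in $\tau$. At $\tau_*$ the product $e^{-tA_j}e^{-tA_j^\T}$ does not depend on $j$, so $\Sigma_j=\mathbf I_d$. Hence $\Sigma_1,\dots,\Sigma_k$ are positive definite in a neighbourhood of $\tau_*$. Define $\tau_j$ by $\mathbf a$, $A_j$ and the Cholesky factor of $\Sigma_j$. Then $\tau_j\sim\tau$, so the laws are equivalent and limits in probability are the same under all of them.

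Shrink the neighbourhood so that $b<0$ and $\theta$ has no eigenvalue in $\ii\R$. Intersect it with the dense open set on which $\Phi$ has simple eigenvalues and $\tilde\kappa,\dots,\theta^{n-1}\tilde\kappa$ span $\R^n$. The remaining parameters are regular, and Corollary \ref{ident}(i) gives the first property.
\end{proof}

\begin{remark}
Part (ii) uses that $\rho$ is unknown and that the frequencies of $\theta$ are unrestricted. Suppose we know that the eigenvalues of $\theta$ have imaginary parts in $(-\pi/\Delta,\pi/\Delta)$. Then $-\Delta A$ is the principal logarithm of $\Phi$, and \eqref{hGamma} can be solved for $\rho\rho^\T$. So $(b,\kappa,\theta,\rho)$ is a continuous function of $(\Phi,\Gamma)$, and Theorem \ref{estimator} yields a strongly consistent estimator of it at every regular parameter. For $b<0$ the parameters $a$ and $m$ have no consistent estimator even then, since they do not enter \eqref{ou}.
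\end{remark}

\appendix
\section{A Hellinger estimate}
For finite measures with densities $p$ and $p'$, let $H=\int(\sqrt p-\sqrt{p'})^2$. Then $\sqrt H$ is a distance and $H\le\int|p-p'|$.

\begin{proposition}\label{hellinger}
As $y\to\infty$, we have $H(\mu_y,\mu_y')=O(y^{-1/2})$ if $\Gamma=\Gamma'$, and $H(\mu_y,\mu'_y)=O(1/(y\log^2y))$ if $(\Gamma,h,K)=(\Gamma',h',K')$.
\end{proposition}

\begin{proof}
We split off a smooth component and use an Edgeworth expansion, a standard device for limit theorems in total variation; see \cite{BC}. Let $\nu$ be the law of $Z_\Delta-\Phi e_1$ for the process \eqref{model} with $\mathbf a=0$ and $Z_0=e_1$. Its Fourier transform is $\hat\nu(\xi)=e^{\chi(\ii\xi)}$. The event $\{Y_\Delta>0\}$ contributes a non-zero absolutely continuous part to $\nu$. A convolution of two bounded integrable functions is continuous, so $\nu*\nu\ge\gamma(x)\dd x$ for some non-negative $\gamma\in C_c^\infty(\R^d)$ with integral $\epsilon\in(0,1)$.

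Write $y=2j+s$ with $j$ an integer and $s\in[0,2)$. Then $\mu_y=\mu_s*\nu^{*2j}$. Put
\[
\tilde\mu_y=\mu_y-\mu_s*(\nu*\nu-\gamma)^{*j}.
\]
We have $0\le\tilde\mu_y\le\mu_y$ and $H(\tilde\mu_y,\mu_y)\le(1-\epsilon)^j$. It is therefore enough to bound $H(\tilde\mu_y,\tilde\mu'_y)$.

The Fourier transform of $\tilde\mu_y$ is
\[
\hat\mu_s\,\hat\gamma\sum_{k=0}^{j-1}\hat\nu^{2k}(\hat\nu^2-\hat\gamma)^{j-1-k}.
\]
Fix a small $\delta>0$. On $\{|\xi|\ge\delta\}$, both $|\hat\nu^2|$ and $|\hat\nu^2-\hat\gamma|$ are at most $1-\epsilon+\sup_{|\xi|\ge\delta}|\hat\gamma|<1$. The function $\hat\gamma$ is a Schwartz function, and $\nu$ and $\mu_s$ have moments of all orders, uniformly in $s$. So each derivative of this transform has an $L^1$ norm on $\{|\xi|\ge\delta\}$ that is exponentially small in $y$. On $\{|\xi|\le\delta\}$, each derivative differs from that of $\hat\mu_y$ by an exponentially small amount.

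Let $\xi$ be real with $|\xi|\le\delta\sqrt y$, and let $\zeta$ be complex with $|\zeta-\xi|\le1$. If $\delta$ is small enough and $y$ is large, Taylor's formula in \eqref{mu} gives
\[
\hat\mu_y(\zeta/\sqrt y)=e^{-\zeta^\T\Gamma\zeta/2}\Bigl(1+\frac{\ii}{\sqrt y}\bigl(h\cdot\zeta-\tfrac16K(\zeta)\bigr)\Bigr)+O\bigl(y^{-1}e^{-c|\xi|^2}\bigr).
\]
By Cauchy's inequalities, the derivatives of the remainder at $\xi$ obey the same bound. Let $p_y$ be the density of the image of $\tilde\mu_y$ under $x\mapsto x/\sqrt y$, and let $g$ be the $\mathcal N(0,\Gamma)$ density. Fourier inversion, with derivatives up to order $d+4$, yields
\begin{equation}\label{edge}
p_y(x)=g(x)\bigl(1+y^{-1/2}Q(x)\bigr)+O\bigl(y^{-1}(1+|x|)^{-d-4}\bigr),
\end{equation}
where $Q$ is a cubic polynomial that depends only on $(\Gamma,h,K)$.

If $\Gamma=\Gamma'$, then \eqref{edge} gives $\int|p_y-p_y'|=O(y^{-1/2})$, which is the first bound. If also $(h,K)=(h',K')$, then $|p_y-p'_y|\le Cy^{-1}(1+|x|)^{-d-4}$. On the set $\{g\ge y^{-1/4}\}$ we have $|x|^2\le C\log y$, so $p_y\ge y^{-1/4}/2$ for large $y$. Since $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$, this set contributes $O(y^{-7/4})$ to $H$. On its complement $|x|^2\ge c\log y$, and the integral of $|p_y-p_y'|$ there is $O(1/(y\log^2y))$.
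\end{proof}

\section{Limit theorems}
\begin{lemma}\label{slln}
Let $(M_k)$ be a martingale in a Hilbert space with $M_0=0$ and $\E(\|M_k-M_{k-1}\|^2\mid\mathcal F_{k-1})\le Ct_k$, where $t_k\in[0,1]$ is $\mathcal F_{k-1}$-measurable. Put $T_L=1+\sum_{k=1}^Lt_k$. Then $\sup_LT_L^{-3/4}\|M_L\|<\infty$ almost surely.
\end{lemma}

\begin{proof}
Since $\sum t_kT_k^{-3/2}\le2$, the martingale $\tilde M_L=\sum_{k\le L}T_k^{-3/4}(M_k-M_{k-1})$ is bounded in $L^2$. By Doob's inequality it is almost surely bounded. Summation by parts gives $\|M_L\|\le2T_L^{3/4}\sup_k\|\tilde M_k\|$.
\end{proof}

The next result is \cite[Lemma 1]{LW1}, applied after adding the basis vectors as initial regressors with zero errors.

\begin{theorem}[Lai and Wei]\label{laiwei}
Let $(\eta_k)$ be real martingale differences with $\sup_k\E(\eta_k^4\mid\mathcal F_{k-1})<\infty$ almost surely, and let $(R_k)$ be adapted random vectors. Then, almost surely,
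\[
\Bigl|\Bigl(\mathbf I+\sum_{k<N}R_kR_k^\T\Bigr)^{-1/2}\sum_{k<N}R_k\eta_{k+1}\Bigr|^2=O\Bigl(\log\Bigl(2+\sum_{k<N}|R_k|^2\Bigr)\Bigr).
\]
\end{theorem}

The last result is the Markov case of \cite[Chapter VII, \S6, Theorem 4]{Sh}.

\begin{theorem}[Kabanov, Liptser and Shiryaev]\label{kls}
Let $\Q$ and $\Q'$ be the laws of two Markov chains $(z_k)$ with the same starting point, whose kernels $P(z,\cdot)$ and $P'(z,\cdot)$ are equivalent for every $z$. Then $\Q\ll\Q'$ if and only if $\sum_kH\bigl(P(z_k,\cdot),P'(z_k,\cdot)\bigr)<\infty$ holds $\Q$-almost surely.
\end{theorem}

\end{document}
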